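# A Sharp Divergence Threshold for Doubly Random Parallel Learning with Dependent Draws

Claude

*Autonomous unpublished manuscript*

**Abstract.** The random parallel stochastic algorithm (RAPSA) of Mokhtari, Koppel, and Ribeiro draws blocks of coordinates and training samples independently of each other. We ask how much dependence between the two draws it tolerates. Dependence arises, for instance, when each processor keeps its own block and its own shard of the data. We study least squares with $N$ Gaussian samples and $p$ features, where $N$ and $p$ grow proportionally, and prove three results. (i) For white features and evenly used samples, RAPSA converges if the order-two Rényi information between block and sample is below $|\log(N/p)|$. If it is above, RAPSA diverges for every non-summable stepsize sequence. In particular, $B$ processors with equal private blocks and shards diverge when $p/B<N<Bp$. (ii) For correlated features and private shards, the exact threshold is given by a sum of variance inflation factors. (iii) In the convergent regime with $N>p$, the prediction error has an explicit limit. With equal shards, it is never smaller than that of least squares on a single shard.

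## I. Introduction

Fitting a linear model to samples $(h_n,z_n)\in\mathbb R^p\times\mathbb R$ amounts to minimizing

$$F(x):=\frac1N\sum_{n=1}^N f_n(x),\qquad f_n(x):=\frac12(h_n^Tx-z_n)^2. \tag{1}$$

When $N$ and $p$ are both large, the work can be divided along both axes. RAPSA [1], [2] splits $x$ into $B$ blocks and has each processor update a random block with a gradient computed on random samples. Every block is trained on the whole training set, so either samples or blocks must keep moving between processors.

It would be simpler for each processor to keep one block and one shard, and to exchange only the iterate. If all samples come from one distribution this looks harmless, since every shard estimates the same risk. It does, however, make the sample depend on the block. We ask how much dependence of this kind is admissible, and what it costs.

Analyses of doubly random methods commonly rely on an expected step that follows the partial gradients of a single objective [1]–[3]. Razaviyayn et al. [4] give small examples in which tying equations to variables makes Gauss–Seidel iterations diverge, and they repair this with a sampling rule whose expected step is a gradient step. Work on training submodels with private data gives convergence bounds with an error floor [5], [6]. In tomography, an inexact adjoint is known to cause divergence by creating eigenvalues with negative real part [7]. These works do not locate the boundary between convergence and divergence for large random data.

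The closest mathematical result is due to Akemann, Byun, and Kang [8]. They consider a product of two white complex Gaussian matrices with a constant entrywise correlation. Its limiting spectrum fills an ellipse, which reaches the origin when the squared correlation equals the aspect ratio. Our threshold for white features is the one that this law suggests. Their theorem does not apply here, because one of our factors is a deterministic reweighting of the other and the features may be correlated. A limiting density also cannot exclude a single unstable eigenvalue.

We formulate RAPSA with block-dependent sampling (Section II) and show that one explicit number $\chi$ governs it (Section III). For $N\ge p$ the method diverges if $\chi>1$, and if $\chi<1$ it converges to a point with prediction error $\sigma^2\chi/(1-\chi)$. To our knowledge, this is the first sharp threshold of its kind for a doubly random method. The convergence proof uses the free probability bounds of Bandeira, Boedihardjo, and van Handel [9]. The divergence proof shows that a pole of the limiting error formula forces a nearby eigenvalue of the random iteration matrix. We then evaluate the formulas at the dimensions used in [1] (Section IV).

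## II. RAPSA with Dependent Draws

The features $h_n\sim\mathcal N(0,\Sigma)$ are independent. The labels are $z_n=h_n^Tx^\natural+\sigma\xi_n$, with $\sigma>0$ and independent standard Gaussian noise $\xi_n$. The signal $x^\natural$ and the starting point $x^0$ are deterministic. The prediction error of $x$ is $\|x-x^\natural\|_\Sigma^2:=(x-x^\natural)^T\Sigma(x-x^\natural)$.

Block $b$ has $p_b$ coordinates, a coordinate projection $P_b$, and a fixed probability distribution $\pi_b$ on $\{1,\dots,N\}$. At iteration $t$, the processors take a uniformly random set $\mathcal I^t$ of $I$ blocks. For each $b\in\mathcal I^t$, a minibatch $\Theta_b^t$ of $L$ indices is drawn independently from $\pi_b$, and

$$x_b^{t+1}=x_b^t-\frac{\gamma^t}{L}\sum_{n\in\Theta_b^t}\nabla_{x_b}f_n(x^t). \tag{2}$$

The other blocks do not move. The stepsizes $\gamma^t>0$ do not depend on the draws. Uniform distributions $\pi_b$ give the method of [1]. Taking $I=B$ and disjoint supports gives processors with private blocks and private data.

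Define the diagonal matrices

$$\Omega_n:=N\sum_{b=1}^B\pi_b(n)P_b=\operatorname{diag}(w_{n1},\dots,w_{np}),$$

whose average over $n$ is the identity $\mathbf I$. Let $A$ and $X$ be the $N\times p$ matrices with rows $h_n^T/\sqrt N$ and $(\Omega_nh_n)^T/\sqrt N$. Put $y:=z/\sqrt N$ and $r:=I/B$. Then $F(x)=\frac12\|Ax-y\|^2$ and, for a given training set,

$$\mathbb E[x^{t+1}\mid x^t]=x^t-r\gamma^t(Mx^t-X^Ty),\qquad M:=X^TA. \tag{3}$$

Uniform sampling gives $X=A$. In general $M$ is not symmetric, and (3) is not a gradient step.

## III. Convergence Analysis

We consider sequences of problems with $p\to\infty$. "With high probability" means with probability tending to one over the training set. Expectations and almost sure statements about iterates refer to the draws in (2).

**Assumption 1.** There is a constant $K$ such that $K^{-1}\le N/p\le K$, $K^{-1}\mathbf I\preceq\Sigma\preceq K\mathbf I$, and $N\pi_b(n)\le K$ for all $b,n$.

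**Assumption 2.** One of the following holds.

(a) *Balanced sampling:* $\Sigma=\mathbf I$, and $\sum_b(p_b/p)\pi_b(n)=1/N$ for every $n$.

(b) *Private shards:* the samples are partitioned into $B$ shards of sizes $N_b\ge p_b\ge p/K$, and $\pi_b$ is uniform on shard $b$.

Case (a) allows any number of blocks and any pattern of overlap that uses the samples evenly. Case (b) allows any covariance satisfying Assumption 1.

The quantity that decides convergence is

$$\chi:=\frac1N\operatorname{tr}(\Sigma^{-1}\Lambda),\qquad \Lambda:=\frac1N\sum_{n=1}^N\Omega_n\Sigma\Omega_n. \tag{4}$$

In cases (a) and (b), respectively, it reduces to

$$\chi=\frac{Dp}{N},\qquad D:=N\sum_b\frac{p_b}{p}\sum_n\pi_b(n)^2, \tag{5}$$

$$\chi=\sum_b\frac{v_b}{N_b},\qquad v_b:=\operatorname{tr}\big(\Sigma_{bb}(\Sigma^{-1})_{bb}\big). \tag{6}$$

In (5), $\log D$ is the order-two Rényi divergence between the joint law $(p_b/p)\pi_b(n)$ and the product of its marginals. It vanishes exactly when the draws are independent. In (6), $v_b$ is a block version of the variance inflation factor of regression. We have $v_b\ge p_b$, because $(\Sigma^{-1})_{bb}\succeq(\Sigma_{bb})^{-1}$.

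We first reduce the behavior of (2) to the location of eigenvalues. Call the stepsizes *diminishing* if $\sum_t\gamma^t=\infty$ and $\sum_t(\gamma^t)^2<\infty$.

**Lemma 1.** *For all $I$ and $L$ the following hold.*

*(i) If all eigenvalues of $M$ have positive real part, then $x^t\to\hat x:=M^{-1}X^Ty$ almost surely for diminishing stepsizes. For small constant $\gamma$, we have $\mathbb E\|x^t-\hat x\|^2\le C(1-c\gamma)^t+C\gamma$, with constants $c,C>0$ that do not depend on $t$ or $\gamma$.*

*(ii) If all eigenvalues of $AX^T$ have positive real part, then $F(x^t)\to0$ almost surely for diminishing stepsizes. For small constant $\gamma$, $\mathbb EF(x^t)\to0$ linearly.*

*(iii) Suppose $M$ has an eigenvalue with negative real part. Outside a null set of training sets, $\mathbb EF(x^t)\to\infty$ whenever $\sum_t\gamma^t=\infty$. For diminishing stepsizes chosen independently of the data, and again outside a null set, $F(x^t)\to\infty$ almost surely.*

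*Proof:* See Appendix A.

To locate the eigenvalues we study $M+s\mathbf I$ for $s\in\mathbb C_+:=\{\operatorname{Re}s>0\}$. Up to and including Theorem 2, Assumptions 1 and 2 are in force and $N\ge p$. The letters $c,C$ now denote positive constants independent of $p$.

The two cases are treated together by dividing the samples into $m$ groups. In case (a) there is one group, with $N_1=N$ and $Q_1=\mathbf I$. In case (b) the groups are the shards, with $Q_k=P_k$. For $\zeta\in\mathbb C_+^m$ set

$$Z:=\sum_k\zeta_kQ_k,\qquad R:=(\Sigma+Z)^{-1},\qquad \kappa_k:=1-\frac{\operatorname{tr}(Q_k\Sigma R)}{N_k}. \tag{7}$$

**Lemma 2.** *There is an analytic map $\zeta:\mathbb C_+\to\mathbb C_+^m$, real for real $s$, with $\zeta_k\kappa_k=s$ and $|\zeta_k-s|\le K$. Define $\chi(s):=\frac1N\operatorname{tr}(R^*\Sigma R\Lambda)$, with $R$ evaluated at $\zeta(s)$. Then*

$$\chi(s)\le\chi,\qquad |1-\kappa_k|^2\le\chi\qquad(s\in\mathbb C_+). \tag{8}$$

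*Moreover, $\chi(s)\le C/s^2$ for real $s>0$, and $|\chi(s)-\chi|\le C\sqrt s$ for $0<s\le1$.*

*Proof:* See Appendix B.

The deterministic function $\chi(s)$ controls the random rational function

$$\Psi(s):=\frac1N\operatorname{tr}\Big(\Sigma\,(M+s\mathbf I)^{-1}X^TX\,(M+s\mathbf I)^{-T}\Big). \tag{9}$$

At $s=0$, the value $\sigma^2\Psi(0)$ is the prediction error of $\hat x$ averaged over the label noise.

**Proposition 1.** *Fix $\delta\in(0,1/2)$. Let $S_\delta$ be the set of $s\in\mathbb C_+$ with $|s|\le1/\delta$, $\chi(s)\le1-\delta$, and $\min_k|\kappa_k|\ge\delta$. With high probability, $\|(M+s\mathbf I)^{-1}\|\le C$ for all $s\in S_\delta$, and*

$$\Big|\Psi(s)-\frac{\chi(s)}{1-\chi(s)}\Big|\le Cp^{-1/10}\qquad\text{for all real }s\in S_\delta. \tag{10}$$

*Proof:* See Appendix C.

The approximation in (10) blows up where $\chi(s)=1$. The next proposition shows that $M$ has an eigenvalue at the corresponding place.

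**Proposition 2.** *Suppose $\liminf\chi>1$, and let $s_p$ be the largest positive solution of $\chi(s)=1$. Then $c\le s_p\le C$ for large $p$. For every $\epsilon>0$, with high probability $M$ has an eigenvalue within $\epsilon$ of $-s_p$.*

*Proof:* See Appendix D.

The two propositions give the two sides of the threshold.

**Theorem 1.** *If $\liminf\chi>1$, then with high probability, for all $I$ and $L$ and all stepsizes with $\sum_t\gamma^t=\infty$,*

$$\lim_{t\to\infty}\mathbb EF(x^t)=\infty.$$

*For diminishing stepsizes chosen independently of the data, with high probability $F(x^t)\to\infty$ almost surely.*

**Theorem 2.** *If $\limsup\chi<1$, then with high probability RAPSA converges to $\hat x$ as described in Lemma 1(i). Moreover,*

$$\frac{\|\hat x-x^\natural\|_\Sigma^2}{\sigma^2}-\frac{\chi}{1-\chi}\longrightarrow0\quad\text{in probability}. \tag{11}$$

*Proofs:* See Appendix E.

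Smaller steps, larger minibatches, and fewer active processors therefore cannot prevent divergence. For private shards, a fixed well-conditioned positive definite preconditioner on each block cannot prevent it either. Such a preconditioner is a change of variables within blocks, which leaves every $v_b$ unchanged.

With equal shards of size $N_0$, (6) gives $\chi\ge p/N_0$. Up to the critical case, convergence thus requires $N_0>p$, so that each processor could have solved the regression alone. Least squares on one shard has asymptotic error $\sigma^2p/(N_0-p)$. By (11), the $B$ cooperating processors attain this same error when $\Sigma$ is block diagonal, and they never improve on it.

For white features, a symmetry between samples and coordinates also settles the case $N<p$.

**Theorem 3.** *Let Assumptions 1 and 2(a) hold, with $N$ either larger or smaller than $p$. Put*

$$\Delta:=\log D-|\log(N/p)|.$$

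*(i) If $\liminf\Delta>0$, RAPSA diverges as in Theorem 1.*

*(ii) If $\limsup\Delta<0$ and $N>p$, it converges as in Theorem 2, with asymptotic prediction error $\sigma^2p/(N/D-p)$.*

*(iii) If $\limsup\Delta<0$ and $N<p$, then with high probability $F(x^t)\to0$ as in Lemma 1(ii).*

*Proof:* See Appendix E.

The divergent range is $p/D<N<Dp$. Above it, dependence has the same effect on the error as keeping only $N/D$ samples. When $N=p$, any fixed amount of dependence causes divergence. Equal private blocks and shards have $D=B$, so they work only when a single shard determines the model, or when a single block can interpolate all the data.

## IV. Numerical Analysis

The regression experiment in [1] uses $p=1024$ and $N=10^4$. The figures below are evaluations of our asymptotic formulas at these dimensions, not simulations.

### A. White Features

Take $B=16$ equal blocks. Let each sample be available to $k$ blocks in a balanced pattern, with each block sampling uniformly from its available data. Then $D=16/k$.

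| $k$ | $\chi$ | Prediction error $/\sigma^2$ |
|---|---|---|
| 16 (original RAPSA) | 0.10 | 0.11 |
| 8 | 0.20 | 0.26 |
| 4 | 0.41 | 0.69 |
| 2 | 0.82 | 4.53 |
| 1 (private shards) | 1.64 | diverges |

For white features, $\chi(s)=\chi/(1+\zeta)^2$ on the real axis and $s=\zeta-(p/N)\zeta/(1+\zeta)$. Hence $s_p=(\sqrt\chi-1)(1-\sqrt\chi/D)$. In the last row, Proposition 2 places an eigenvalue near $-0.26$.

### B. Correlated Features

Take $\Sigma_{ij}=0.9^{|i-j|}$ and two processors with equal private shards. If the blocks are the two halves of the coordinate range, then $v_b\approx516$ and $\chi\approx0.21$. If they are the odd and the even coordinates, then $v_b\approx512\cdot1.81/0.19$ and $\chi\approx1.95$. On the same data, the choice of blocks decides between convergence and divergence.

## V. Conclusions

We determined how much dependence between blocks and samples RAPSA tolerates on Gaussian least squares, and computed the prediction error when it converges with $N>p$. Fixing each processor's block and data fails over a wide range of dimensions, even when the data are identically distributed. Randomly reassigning the blocks at every iteration to processors with equal shards makes the mean step a gradient step again. Our results do not cover the critical case $\chi\to1$, non-Gaussian features, or correlated features outside Assumption 2(b).

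## Appendix

### A. Proof of Lemma 1

Constants in this proof may depend on the data.

(i) Let $W\succ0$ solve $M^TW+WM=\mathbf I$, and put $V^t:=(x^t-\hat x)^TW(x^t-\hat x)$. The update direction has norm at most $C(1+\|x^t-\hat x\|)$, so (3) gives

$$\mathbb E[V^{t+1}\mid x^t]\le\big(1-c\gamma^t+C(\gamma^t)^2\big)V^t+C(\gamma^t)^2. \tag{12}$$

For diminishing stepsizes, the Robbins–Siegmund theorem [10] shows that $V^t$ converges and $\sum_t\gamma^tV^t<\infty$ almost surely. Hence $V^t\to0$. For small constant $\gamma$, take expectations and iterate (12).

(ii) The residual $\rho^t:=Ax^t-y$ satisfies

$$\rho^{t+1}=(\mathbf I-\gamma^tJ_t)\rho^t,\qquad J_t:=\frac NL\sum_{b\in\mathcal I^t}\sum_{n\in\Theta_b^t}AP_bA^Te_ne_n^T.$$

The $J_t$ are bounded and i.i.d., with mean $\bar J=rAX^T$. The argument of (i) applies to $\rho^t$, without the last term in (12).

(iii) The matrices $AX^T$ and $M$ have the same nonzero eigenvalues. Choose $u\ne0$ with $u^*\bar J=\lambda u^*$ and $\operatorname{Re}\lambda<0$. Then

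$$|u^*\mathbb E\rho^t|\ge|u^*\rho^0|\prod_{i<t}\big(1+\gamma^i|\operatorname{Re}\lambda|\big).$$

Given the features, $\rho^0$ is Gaussian with covariance $\sigma^2\mathbf I/N$, so $u^*\rho^0\ne0$ almost surely. Thus $\mathbb EF(x^t)\ge\frac12\|\mathbb E\rho^t\|^2\to\infty$.

For the almost sure claim, write $\rho^t=\Pi_t\rho^0$. Every possible value of $\det(\mathbf I-\gamma^tJ_t)$ is a polynomial in $A$ that equals one at $A=0$. Hence all $\Pi_t$ are almost surely invertible.

Choose windows $[t_k,t_{k+1})$ whose stepsize sums tend to one. Within window $k$, the matrices $U_t:=\Pi_t\Pi_{t_k}^{-1}$ have uniformly bounded norm and total variation. They satisfy

$$U_t=\mathbf I-\bar J\sum_{t_k\le i<t}\gamma^iU_i-\sum_{t_k\le i<t}\gamma^i(J_i-\bar J)U_i.$$

The martingale $\sum_i\gamma^i(J_i-\bar J)$ is bounded in $L^2$ and converges almost surely. By summation by parts, the last sum tends to zero uniformly over the window as $k\to\infty$. The discrete Gronwall inequality then gives $U_{t_{k+1}}\to e^{-\bar J}$.

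Choose $a>0$ so that $\bar J+a\mathbf I$ has an eigenvalue with negative real part and none on the imaginary axis. Solving Lyapunov equations on its two spectral subspaces gives a symmetric $W$ that has a positive eigenvalue and satisfies

$$-(\bar J+a\mathbf I)^TW-W(\bar J+a\mathbf I)\succ0.$$

For $V(\rho):=\rho^TW\rho$, integration gives $V(e^{-\bar J}\rho)\ge e^{2a}V(\rho)+c\|\rho\|^2$. Hence $V(U_{t_{k+1}}\rho)\ge e^{2a}V(\rho)$ for all $\rho$ and all large $k$. Since $V$ takes positive values and the $\Pi_t$ are invertible, $\|\Pi_{t_k}\|\ge ce^{ak}$, with $c>0$ depending on the draws.

Now condition on the features and the draws. The component of $\rho^0$ along a top right singular vector of $\Pi_{t_k}$ has bounded density, so

$$\mathbb P\big(\|\rho^{t_k}\|\le e^{ak/2}\big)\le Ce^{-ak/2}.$$

By Borel–Cantelli, $\|\rho^{t_k}\|\to\infty$. Within late windows the norm changes by a bounded factor, so $F(x^t)\to\infty$. Fubini's theorem completes the proof. ∎

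### B. Proof of Lemma 2

Let $q_k:=\operatorname{tr}Q_k$, so that $c\le q_k/N_k\le1$. Consider the holomorphic map

$$\mathcal T_s(\zeta)_k:=s+\operatorname{tr}(Q_k\Sigma RZ)/N_k.$$

For $\zeta\in\mathbb C_+^m$, the matrix $\Sigma RZ=(\Sigma^{-1}+Z^{-1})^{-1}$ has norm at most $K$ and positive semidefinite Hermitian part. Thus $\mathcal T_s$ takes values in the compact set where $\operatorname{Re}\zeta_k\ge\operatorname{Re}s$ and $|\zeta_k-s|\le K$ for all $k$.

The Earle–Hamilton theorem [11] states that a holomorphic map of a bounded domain into a compact subset of itself has a unique fixed point, to which all its orbits converge. Apply it on $\{\zeta\in\mathbb C_+^m:\max_k|\zeta_k-s|<K+1\}$. The iterates starting from $(s,\dots,s)$ are analytic in $s$, locally uniformly bounded, and real for real $s$. By Vitali's theorem, their limit $\zeta(s)$ is analytic. Since $ZQ_k=\zeta_kQ_k$, the fixed point equation reads $\zeta_k\kappa_k=s$.

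Next,

$$(\Sigma+Z)^*\Sigma^{-1}(\Sigma+Z)=\Sigma+Z+Z^*+Z^*\Sigma^{-1}Z\succeq\Sigma.$$

Therefore $R^*\Sigma R\preceq\Sigma^{-1}$, which gives $\chi(s)\le\chi$.

Write $Q_k=E_kE_k^T$, where $E_k$ has orthonormal columns. Put $\Sigma_k:=E_k^T\Sigma E_k$ and $v_k':=\operatorname{tr}(Q_k\Sigma Q_k\Sigma^{-1})$. By Cauchy–Schwarz,

$$|\operatorname{tr}(Q_k\Sigma R)|^2\le\|\Sigma^{1/2}E_k\Sigma_k^{-1/2}\|_F^2\,\|\Sigma^{1/2}RE_k\Sigma_k^{1/2}\|_F^2\le q_kv_k'.$$

The average of $\Omega_n$ over group $k$ is $(N/N_k)Q_k$. Convexity of $\Omega\mapsto\Omega\Sigma\Omega$ gives $\Lambda\succeq(N/N_k)Q_k\Sigma Q_k$, so $\chi\ge v_k'/N_k$. Hence $|1-\kappa_k|^2\le q_kv_k'/N_k^2\le\chi$.

For real $s>0$ we have $Z\succeq s\mathbf I$, so $\chi(s)\le C/s^2$. If also $s\le1$, then $R\succeq c\mathbf I$ and

$$\kappa_k=1-\frac{q_k}{N_k}+\frac{\zeta_k\operatorname{tr}(Q_kR)}{N_k}\ge c\zeta_k.$$

It follows that $s\ge c\zeta_k^2$. Thus $\|R-\Sigma^{-1}\|\le K^2\|Z\|\le C\sqrt s$, which proves the last claim. ∎

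### C. Proof of Proposition 1

We use the following model of a free semicircular family. Let $\ell_\nu$ be the creation operators on a full Fock space with vacuum $\omega$, so that $\ell_\nu^*\ell_{\nu'}=\delta_{\nu\nu'}$ and $\ell_\nu^*\omega=0$. Let $\tau$ be the vacuum state. For $H=H_0+\sum_\nu g_\nu H_\nu$, with independent standard Gaussian $g_\nu$, put

$$H_{\rm free}:=H_0\otimes1+\sum_\nu H_\nu\otimes(\ell_\nu+\ell_\nu^*).$$

**Lemma 3** ([9, Theorems 2.1 and 2.8]). *Suppose the coefficients are self-adjoint $d\times d$ matrices. Let $\bar\sigma^2:=\|\sum_\nu H_\nu^2\|$ and $\bar v^2:=\sup_{\|W\|_F\le1}\sum_\nu|\operatorname{tr}(H_\nu W)|^2$. For $t\ge0$, with probability at least $1-e^{-t^2}$, every eigenvalue of $H$ is within*

$$C\big((\bar v\bar\sigma)^{1/2}(\log d)^{3/4}+\bar vt\big)$$

*of the spectrum of $H_{\rm free}$, where $C$ is universal. For $\eta>0$,*

$$\big\|\mathbb E(i\eta-H)^{-1}-(\mathrm{id}\otimes\tau)(i\eta-H_{\rm free})^{-1}\big\|\le\bar v^2\bar\sigma^2\eta^{-5}.$$

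**Step 1: Linearization.** Let $a_i:=\Sigma^{1/2}e_i$ and $\nu=(n,i)$. Write

$$\mathcal L(s):=\begin{pmatrix}s\mathbf I&X^T\\-A&\mathbf I\end{pmatrix}=\mathcal L_0+\sum_\nu g_\nu\mathcal L_\nu,\qquad \mathcal L_\nu:=\frac1{\sqrt N}\begin{pmatrix}0&\Omega_na_ie_n^T\\-e_na_i^T&0\end{pmatrix},$$

where $\mathcal L_0=\operatorname{diag}(s\mathbf I,\mathbf I)$. The two upper blocks of $\mathcal C:=\mathcal L^{-1}$ are $(M+s\mathbf I)^{-1}$ and $-(M+s\mathbf I)^{-1}X^T$.

We write $(U,u)$ for the block diagonal matrix with $p\times p$ block $U$ and $N\times N$ block $\operatorname{diag}(u)$. For a sample $n$ in group $k$, let $\hat\kappa_n:=\kappa_k$. Set

$$\Gamma:=\sum_k\kappa_kQ_k,\qquad G_1:=R\Gamma^{-1},\qquad G:=(G_1,\hat\kappa).$$

On $S_\delta$ we have $\|G\|\le C$. Both cases of Assumption 2 give

$$\frac1N\sum_n\hat\kappa_n\Omega_n=\Gamma,\qquad \hat\kappa_nG_1\Omega_n=R\Omega_n,\qquad \frac1N\operatorname{tr}(\Omega_n\Sigma R)=1-\hat\kappa_n. \tag{13}$$

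Consequently $\sum_\nu\mathcal L_\nu G\mathcal L_\nu=\big(-\Gamma\Sigma,\,(1-1/\hat\kappa_n)_n\big)$. Since $G_1^{-1}=\Gamma\Sigma+s\mathbf I$, we obtain

$$G^{-1}+\sum_\nu\mathcal L_\nu G\mathcal L_\nu=\mathcal L_0. \tag{14}$$

**Step 2: Inverting the free model.** We use a Fock space factorization in the spirit of Lehner [12]. By (14),

$$\mathcal L_{\rm free}=(1+T')(G^{-1}\otimes1)(1+T),$$

where $T:=\sum_\nu G\mathcal L_\nu\otimes\ell_\nu$ and $T':=\sum_\nu\mathcal L_\nu G\otimes\ell_\nu^*$.

We have $T^*(W\otimes1)T=\Phi(W)\otimes1$ and $T'(W\otimes1)T'^*=\Phi'(W)\otimes1$, where $\Phi$ and $\Phi'$ are positive maps. Direct multiplication gives

$$\Phi(U,u)=\Big(\tfrac1N\sum_n|\hat\kappa_n|^2u_n\,\Sigma,\ \big(\tfrac1N\operatorname{tr}(G_1^*UG_1\Omega_n\Sigma\Omega_n)\big)_n\Big),$$

$$\Phi'(U,u)=\Big(\tfrac1N\sum_n|\hat\kappa_n|^2u_n\,\Omega_n\Sigma\Omega_n,\ \tfrac1N\operatorname{tr}(\Sigma G_1UG_1^*)\,\mathbf 1\Big).$$

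Put $Y:=(\Sigma,0)$ and $Y':=(0,\mathbf 1)$. The middle identity in (13) yields

$$\Phi^2(Y)=\chi(s)Y,\qquad \Phi'^2(Y')=\chi(s)Y'.$$

Also $\mathbf I\preceq KY+Y'$, $\Phi(Y')\preceq CY$, and $\Phi'(Y)\preceq CY'$, while $\Phi(Y)$ and $\Phi'(Y')$ have bounded norm. Therefore $\|T^j\|^2=\|\Phi^j(\mathbf I)\|$ and $\|T'^j\|^2=\|\Phi'^j(\mathbf I)\|$ are at most $C(1-\delta)^{j/2}$. The Neumann series of both outer factors converge, and $\mathcal C_{\rm free}:=\mathcal L_{\rm free}^{-1}$ has norm at most $C$.

For any vector $a$,

$$\mathcal C_{\rm free}(a\otimes\omega)=\sum_{j\ge0}(-T)^j(Ga\otimes\omega).$$

The terms lie in different tensor levels, so

$$(\mathrm{id}\otimes\tau)\big(\mathcal C_{\rm free}^*(Y\otimes1)\mathcal C_{\rm free}\big)=\sum_{j\ge0}G^*\Phi^j(Y)G.$$

Only odd $j$ contribute to the $N\times N$ block. The trace of that block, divided by $N$, is

$$\sum_{j\ge1}\chi(s)^j=\frac{\chi(s)}{1-\chi(s)}. \tag{15}$$

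**Step 3: Transfer to the random matrix.** Define

$$H:=\begin{pmatrix}0&\mathcal L\\ \mathcal L^*&-Y\end{pmatrix},\qquad\text{so that}\qquad H^{-1}=\begin{pmatrix}\mathcal C^*Y\mathcal C&\mathcal C^*\\ \mathcal C&0\end{pmatrix}.$$

The same formula holds for the free model, so $\|H_{\rm free}^{-1}\|\le C$. Assumption 1 gives $\bar\sigma\le C$. It also gives $\bar v\le Cp^{-1/2}$, since $\|\sum_\nu g_\nu\mathcal L_\nu\|_F\le C\|g\|/\sqrt N$. For fixed $s\in S_\delta$ and large $p$, Lemma 3 with $t=\log p$ shows that $\|H^{-1}\|\le C$ with probability at least $1-e^{-(\log p)^2}$.

For real $s$ we have $\Psi(s)=\frac1N\operatorname{tr}(EH^{-1})$, where $E$ projects onto the $N$ sample coordinates of the first block. The free counterpart of this trace is (15).

Take $\eta=p^{-1/10}$. The function $g\mapsto\frac1N\operatorname{tr}\big(E(H-i\eta)^{-1}\big)$ has Lipschitz constant at most $C\eta^{-2}/p$. By Gaussian concentration, it is within $\eta$ of its mean except with probability $Ce^{-cp}$. By Lemma 3, its mean is within $Cp^{-1/2}$ of its free counterpart. When both inverses are bounded, replacing $i\eta$ by zero changes each trace by at most $C\eta$. This proves (10) at a fixed $s$.

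Finally, take a union bound over $p^{-1}$-nets of $S_\delta$ and $S_\delta\cap\mathbb R$, each contained in the respective set and of size $O(p^2)$. The least singular value of $\mathcal L(s)$ is 1-Lipschitz in $s$, which extends the inverse bound to all of $S_\delta$. The resolvent identity, applied to $\mathcal L$ and to $\mathcal L_{\rm free}$, then extends (10). ∎

### D. Proof of Proposition 2

We need a polynomial bound on $\Psi$ that also holds outside $S_\delta$. We obtain it from fractional moments, an idea of Aizenman and Molchanov [13]. Let $\mathcal A$ be the event $\max_{n,j}|A_{nj}|\le1$, which has high probability.

**Lemma 4.** *Fix $\delta>0$. Uniformly over deterministic $s\in\mathbb C$ with $|s|\ge\delta$, we have $\mathbb E\big[|\Psi(s)|^{1/4}\,1_{\mathcal A}\big]\le Cp^3$.*

*Proof:* The polynomial $\det\mathcal L(s)$ in $A$ is nonzero at $A=0$, so $\mathcal C=\mathcal L(s)^{-1}$ exists almost surely. Use $j$ for feature indices and $n$ for sample indices. Increasing $A_{nj}$ by $t$ adds $t(w_{nj}e_je_n^T-e_ne_j^T)$ to $\mathcal L$. This multiplies the determinant by $1+\alpha_{nj}t+\beta_{nj}t^2$, where

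$$\alpha_{nj}=w_{nj}\mathcal C_{nj}-\mathcal C_{jn},\qquad \beta_{nj}=w_{nj}(\mathcal C_{jj}\mathcal C_{nn}-\mathcal C_{nj}\mathcal C_{jn}). \tag{16}$$

As a function of $A_{nj}$ alone, the determinant has at most two roots, which are determined by the other entries. Let $\mu$ be one plus the largest reciprocal distance from an entry $A_{nj}$ to one of its roots. Then $|\alpha_{nj}|\le2\mu$ and $|\beta_{nj}|\le\mu^2$.

Conditionally on the other entries, $A_{nj}$ is Gaussian with variance at least $1/(KN)$. Each reciprocal distance therefore has moment of order $1/2$ at most $CN^{1/4}$. Summing over at most $2Np$ roots gives $\mathbb E\mu^{1/2}\le Cp^{9/4}$.

Adding corresponding diagonal entries of $\mathcal L\mathcal C=\mathbf I$ and $\mathcal C\mathcal L=\mathbf I$ gives

$$2s\,\mathcal C_{jj}+\sum_nA_{nj}\alpha_{nj}=2,\qquad 2\,\mathcal C_{nn}+\sum_jA_{nj}\alpha_{nj}=2.$$

On $\mathcal A$, all diagonal entries of $\mathcal C$ thus have modulus at most $Cp\mu$. By (16),

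$$\mathcal C_{jn}^2+\alpha_{nj}\mathcal C_{jn}=w_{nj}\mathcal C_{jj}\mathcal C_{nn}-\beta_{nj},$$

so $|\mathcal C_{jn}|\le Cp\mu$ as well. Hence $|\Psi(s)|\le(K/N)\sum_{j,n}|\mathcal C_{jn}|^2\le Cp^3\mu^2$, and the claim follows. ∎

We now prove the proposition. By Lemma 2, for large $p$ we have $\chi(s)>1$ at some fixed small $s>0$, and $\chi(s)<1$ for all $s$ beyond a fixed constant. So $s_p$ exists and $c\le s_p\le C$.

Suppose the eigenvalue claim fails. Then there is $\epsilon>0$, smaller than the lower bound on $s_p$, such that along a subsequence the event

$$\mathcal E:=\{M\text{ has no eigenvalue within }\epsilon\text{ of }-s_p\}$$

has probability at least $\epsilon$.

The function $\tilde\chi(s):=\frac1N\operatorname{tr}(R\Sigma R\Lambda)$ is analytic and uniformly bounded on $\mathbb C_+$, and it equals $\chi(s)$ for real $s$. On $\mathcal E$, the function

$$\varphi(s):=(1-\tilde\chi(s))(1+\Psi(s))-1$$

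is analytic for $|s-s_p|<\epsilon$, and

$$\varphi(s_p)=-1. \tag{17}$$

We will contradict (17) by showing that $|\varphi(s_p)|<1$.

*A bound on a disc.* On $\mathcal E$, the function $|\Psi|^{1/4}$ is subharmonic for $|s-s_p|<\epsilon$. Its supremum over $|s-s_p|\le\epsilon/2$ is at most a constant times its area integral over the larger disc. Lemma 4, Fubini's theorem, and Markov's inequality bound this supremum by $p^4$ on $\mathcal E$, apart from an event of vanishing probability. Hence

$$|\varphi(s)|\le p^{17}\qquad\text{for }|s-s_p|\le\epsilon/2. \tag{18}$$

*A bound on a segment.* By Montel's theorem, we may pass to a further subsequence along which $s_p\to s_*$ and $\tilde\chi\to\chi_\infty$ locally uniformly. The analytic function $\chi_\infty$ is at most one on $(s_*,\infty)$ and tends to zero along that ray. The zeros of $\chi_\infty-1$ are therefore isolated. So there is $d\in(0,\epsilon/8)$ with $\chi_\infty<1$ on $(s_*,s_*+2d]$.

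Fix $\theta\in(0,1)$ with $18\sqrt2\,(2\theta)^{1/4}<1/11$, and put $s_c:=s_*+\theta d$. On the segment $[s_c,s_c+d]$, for large $p$, $\chi(s)$ is bounded away from one from below and $\kappa_k=s/\zeta_k\ge c$. The segment thus lies in $S_\delta$ for some fixed $\delta$. By Proposition 1, with high probability

$$|\varphi(s)|\le p^{-1/11}\qquad\text{for }s\in[s_c,s_c+d]. \tag{19}$$

*Combining the bounds.* For large $p$, the event $\mathcal E$ and the bounds (18) and (19) hold together with positive probability. Consider the disc $|s-s_c|<d$ with the segment in (19) removed. Its closure lies in the disc of (18).

On this slit disc, the function

$$u(s):=\sqrt2\,\operatorname{Re}\big[((s_c-s)/d)^{1/4}\big],$$

defined with the principal branch, is harmonic and nonnegative. It is at least one on the circle. The maximum principle for the subharmonic function $\log|\varphi|$ gives

$$\log|\varphi(s)|\le\Big(18\,u(s)-\frac1{11}\Big)\log p.$$

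For large $p$, the point $s_p$ lies in the slit disc and $0<s_c-s_p\le2\theta d$. Our choice of $\theta$ then gives $|\varphi(s_p)|<1$, contradicting (17). ∎

### E. Proofs of Theorems 1–3

*Theorem 1.* Apply Proposition 2 with $\epsilon$ smaller than the lower bound on $s_p$. With high probability $M$ has an eigenvalue with negative real part, and Lemma 1(iii) applies. ∎

*Theorem 2.* For unit vectors $a$ and $a'$, the variables $a^TAa'$ and $a^TXa'$ are centered Gaussian with variance at most $C/N$. A standard net argument gives $\|A\|,\|X\|\le C$ with high probability.

Choose $\delta$ so that $1-\sqrt\chi\ge\delta$ for large $p$ and $\|M\|<1/\delta$ with high probability. By (8), $S_\delta$ is the whole half disc $\{s\in\mathbb C_+:|s|\le1/\delta\}$. Proposition 1 bounds the least singular value of $M+s\mathbf I$ from below on this set, and hence on its closure. Thus every eigenvalue of $M$ has positive real part, and Lemma 1(i) applies.

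Letting $s\downarrow0$ in (10) gives $\Psi(0)=\chi/(1-\chi)+O(p^{-1/10})$. Moreover,

$$\hat x-x^\natural=\sigma M^{-1}X^T\xi/\sqrt N.$$

Given the features, $\|\hat x-x^\natural\|_\Sigma^2/\sigma^2$ is a Gaussian quadratic form with mean $\Psi(0)$. On the preceding high probability events, its variance is at most $C/N$. Chebyshev's inequality proves (11). ∎

*Theorem 3.* By splitting the sequence, we may treat $N\ge p$ and $N<p$ separately. If $N\ge p$, then $\Delta=\log\chi$ by (5), and Theorems 1 and 2 apply.

If $N<p$, put $A':=\sqrt{N/p}\,A^T$ and $X':=\sqrt{N/p}\,X^T$. These are the matrices of a white Gaussian problem with $p$ samples and $N$ single-coordinate blocks, in which block $n$ draws sample $j$ with probability $w_{nj}/p$. The array $(w_{nj})$ has all row and column averages equal to one, so the new problem satisfies Assumptions 1 and 2(a).

Since $D=(Np)^{-1}\sum_{n,j}w_{nj}^2$ is unchanged by transposition, the new problem has $\chi'=DN/p=e^\Delta$. Its iteration matrix is

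$$M'=X'^TA'=\frac Np\,(AX^T)^T.$$

If $\limsup\Delta<0$, the proof of Theorem 2 shows that with high probability all eigenvalues of $AX^T$ have positive real part, and Lemma 1(ii) applies. If $\liminf\Delta>0$, Proposition 2 shows that with high probability $AX^T$ has an eigenvalue with negative real part. This is also an eigenvalue of $M$, and Lemma 1(iii) applies. ∎

## References

[1] A. Mokhtari, A. Koppel, and A. Ribeiro, "Doubly random parallel stochastic methods for large scale learning," arXiv:1603.06782, 2016.

[2] A. Mokhtari, A. Koppel, and A. Ribeiro, "A class of parallel doubly stochastic algorithms for large-scale learning," arXiv:1606.04991, 2016.

[3] Y. Xu and W. Yin, "Block stochastic gradient iteration for convex and nonconvex optimization," *SIAM J. Optim.*, vol. 25, 2015.

[4] M. Razaviyayn, M. Hong, N. Reyhanian, and Z.-Q. Luo, "A linearly convergent doubly stochastic Gauss–Seidel algorithm for solving linear equations and a certain class of over-parameterized optimization problems," arXiv:1810.05251, 2018.

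[5] E. Shulgin and P. Richtárik, "Towards a better theoretical understanding of independent subnetwork training," arXiv:2306.16484, 2023.

[6] A. Dabaja and R. El-Azouzi, "FedPLT: Scalable, resource-efficient, and heterogeneity-aware federated learning via partial layer training," arXiv:2605.02337, 2026.

[7] Y. Dong, P. C. Hansen, M. E. Hochstenbach, and N. A. B. Riis, "Fixing nonconvergence of algebraic iterative reconstruction with an unmatched backprojector," *SIAM J. Sci. Comput.*, vol. 41, 2019.

[8] G. Akemann, S.-S. Byun, and N.-G. Kang, "A non-Hermitian generalisation of the Marchenko–Pastur distribution: From the circular law to multi-criticality," *Ann. Henri Poincaré*, vol. 22, 2021.

[9] A. S. Bandeira, M. T. Boedihardjo, and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023. Theorem numbers refer to arXiv:2108.06312.

[10] H. Robbins and D. Siegmund, "A convergence theorem for non negative almost supermartingales and some applications," in *Optimizing Methods in Statistics*, Academic Press, 1971.

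[11] C. J. Earle and R. S. Hamilton, "A fixed point theorem for holomorphic mappings," *Proc. Sympos. Pure Math.*, vol. 16, 1970.

[12] F. Lehner, "Computing norms of free operators with matrix coefficients," *Amer. J. Math.*, vol. 121, 1999.

[13] M. Aizenman and S. Molchanov, "Localization at large disorder and at extreme energies: An elementary derivation," *Comm. Math. Phys.*, vol. 157, 1993.
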